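\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic,float}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\proj}{proj}

\begin{document}

\title{A Short Convergence Proof of Adaptive Stochastic Gradient Descent Ascent for Nonconvex Minimax Problems with Decision-Dependent Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
In this paper, we give a short proof of the main theorem of Gao and Liu, the convergence bound for adaptive stochastic gradient descent ascent (ASGDA) on nonconvex-strongly concave minimax problems with decision-dependent distributions. Earlier proofs track the moving best response. We instead place the squared distance to the dual iterate inside the maximization. The theorem then follows by adding two elementary inequalities, maximizing and telescoping, without Lipschitz continuity of the best response or of the gradient of the primal function. The assumptions and stepsizes are unchanged. We recover every constant of the original bound when the Lipschitz constant $L_0$ of the distribution map is at least $1$. For small $L_0$, one term of the original bound lacks a factor of the condition number. We show that this factor is necessary and prove the corrected bound for all $L_0$. We also give short proofs of the companion theorems for nonconvex-concave and nonconvex-P{\L} problems, correcting one misprint in each.

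\medskip
\noindent{\bf Key words.} decision-dependent distributions, nonconvex minimax problems, stochastic gradient descent ascent, biased gradients, Lyapunov function

\section{Introduction}\label{sec:intro}

In strategic classification, pricing and forecasting, the data react to the decisions that are computed from them \cite{perdomo}. With two opposing decision makers, this leads to the stochastic minimax problem with decision-dependent distribution (SMDD)
\begin{equation}\label{eq:smdd}
\min_{x\in\R^n}\max_{y\in\cY}\ \cL(x,y):=\underset{z\sim\cD(x,y)}{\E}\left[l(x,y,z)\right],
\end{equation}
where $\cY\subset\R^m$, the loss $l$ is smooth, and the distribution $\cD(x,y)$ on $\R^d$ is accessible only through samples.

Wood and Dall'Anese \cite{wood} introduce SMDD and compute its equilibrium points. Narang et al.\ \cite{narang} treat monotone games and learn the distribution map during the optimization. Gao and Liu \cite{gl} bring this adaptive approach to nonconvex problems. Their algorithm ASGDA, and its alternating version AASGDA, seek stationary points of the primal function
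\[
\Phi(x):=\max_{y\in\cY}\cL(x,y).
\]
Their main result \cite[Theorem 1]{gl} bounds the average of $\E\|\nabla\Phi(x^t)\|^2$ when $\cL(x,\cdot)$ is strongly concave.

Let $y^\star(x)$ denote the maximizer of $\cL(x,\cdot)$. The shortest argument that we know in the literature for bounds of this kind uses the Lyapunov function $\Phi(x)+c\|y-y^\star(x)\|^2$ \cite{csy,czxl}. Besides an estimate for one ascent step, it needs (i) Lipschitz continuity of $y^\star$, (ii) Lipschitz continuity of $\nabla\Phi$ and a descent inequality for $\Phi$, and (iii) a recursion for the distance from $y^t$ to the moving target $y^\star(x^t)$. The proof in \cite{gl} uses all three, and then unrolls the recursion and estimates the resulting double sums. Our contributions are the following.
\begin{itemize}
\item We prove the main theorem without (i), (ii) or (iii), by means of the single function
\begin{equation}\label{eq:W}
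W(x,y):=\max_{v\in\cY}\left\{\cL(x,v)+\rho\|v-y\|^2\right\},\qquad \rho>0.
\end{equation}
Both steps of the algorithm are tested against the same arbitrary point $v$, so there is no moving target. The only result that the proof quotes is Danskin's formula for $\nabla\Phi$.
\item We give short proofs of \cite[Theorems 2 and 3]{gl}. In the concave case, taking $\rho<0$ in \eqref{eq:W} replaces the usual division of time into blocks. In the Polyak-{\L}ojasiewicz (P{\L}) case we keep the known Lyapunov function, but need no error bound for the set of maximizers.
\item Each of the three bounds printed in \cite{gl} loses one factor that is present in its own derivation. We state the bounds with these factors restored, and show by examples that the printed versions fail. The complexity orders announced in \cite{gl} remain valid.
\end{itemize}

Section \ref{sec:prelim} recalls the algorithms and assumptions. Section \ref{sec:asgda} treats ASGDA, with the main theorem in Subsection \ref{sec:sc} and the concave case in Subsection \ref{sec:c}. Section \ref{sec:pl} treats AASGDA, and Section \ref{sec:ex} contains the examples. The three lemmas are proved in the Appendix.

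\medskip
\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\proj_{\cY}$ for the projection onto $\cY$. The variance of a random vector $Z$ is $\E\|Z-\E Z\|^2$. The maximization gap is $\Delta(x,y):=\Phi(x)-\cL(x,y)$. Within one iteration we drop the index $t$ and write $x^+,y^+$ for $x^{t+1},y^{t+1}$.

\medskip
We close this section with the origins of the techniques. The analysis in \cite[Section 3]{gl} follows Lin et al.\ \cite{ljj}, who use the tracking recursion in the strongly concave case and blocks of iterations in the concave case; see also \cite{bb,ljj2}. Yang et al.\ \cite{yang} analyze the P{\L} case with the function $\Phi+c\Delta$, which we borrow in Section \ref{sec:pl}, and Ha \cite{ha} shows that the resulting complexity is tight for stochastic gradient descent ascent. That analysis does not give the main theorem, since its variance term is quadratic in the condition number rather than linear. Hu et al.\ \cite{hu} and Dong et al.\ \cite{dong} build merit functions from envelopes in the dual variable in which the quadratic term is subtracted. We know of no earlier use of \eqref{eq:W} with $\rho>0$ for this purpose. One may read $W(x,y)-\rho\|\cdot-y\|^2$ as a quadratic upper model of $\cL(x,\cdot)$, and the idea that a gradient step averages such models comes from estimate sequences \cite{nesterov} and quadratic averaging \cite{dfr}. In Subsection \ref{sec:c} we bound a Moreau envelope by inserting the previous proximal point, as Davis and Drusvyatskiy do \cite{dd}.

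\section{Preliminaries and Algorithms}\label{sec:prelim}

The distribution map is modeled by an unknown function $\psi$ (Assumption \ref{ass:psi} below). At iteration $t$, the algorithms hold a differentiable estimate $\psi^t$ of $\psi$. For $j\in\{x,y\}$ and fresh independent samples $z_1,\dots,z_M\sim\cD(x,y)$, the stochastic gradient at $(x,y)$ is
\begin{equation}\label{eq:G}
G_j^t=\frac1M\sum_{i=1}^M\left[\nabla_jl(x,y,z_i)+\nabla_j\psi^t(x,y)^\top\nabla_zl(x,y,z_i)\right].
\end{equation}
Both algorithms start from $x^0\in\R^n$ and $y^0\in\cY$, and return a uniformly chosen iterate.

\begin{algorithm}[H]
\caption{Iteration $t$ of ASGDA \cite{gl}}
\begin{algorithmic}[1]
\STATE Compute $G_x^t$ and $G_y^t$ at $(x^t,y^t)$ from one batch of size $M$.
\STATE Set $x^{t+1}=x^t-\eta_xG_x^t$ and $y^{t+1}=\proj_{\cY}(y^t+\eta_yG_y^t)$.
\STATE Form $\psi^{t+1}$ from the data observed so far.
\end{algorithmic}
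\end{algorithm}

\begin{algorithm}[H]
\caption{Iteration $t$ of AASGDA \cite{gl}, where $\cY=\R^m$ and $M=1$}
\begin{algorithmic}[1]
\STATE Compute $G_x^t$ at $(x^t,y^t)$ and set $x^{t+1}=x^t-\eta_xG_x^t$.
\STATE Compute $G_y^t$ at $(x^{t+1},y^t)$ from a new sample and set $y^{t+1}=y^t+\eta_yG_y^t$.
\STATE Form $\psi^{t+1}$ from the data observed so far.
\end{algorithmic}
\end{algorithm}

The rule that produces $\psi^{t+1}$ is arbitrary and may draw further samples. The assumptions, and their numbering, are those of \cite{gl}.

\begin{ass}\label{ass:low}
$\inf\Phi>-\infty$.
\end{ass}
\begin{ass}\label{ass:smooth}
$\nabla\cL$ is $\ell$-Lipschitz, and each $\cL(\cdot,y)$ is $L$-Lipschitz.
\end{ass}
\begin{ass}\label{ass:mom}
For all $(x,y)$ and $z\sim\cD(x,y)$, both $\E\|\nabla_xl\|$ and $\E\|\nabla_zl\|$ are at most $L_1$.
\end{ass}
\begin{ass}\label{ass:var}
For all $(x,y)$ and $z\sim\cD(x,y)$, both $(\nabla_xl,\nabla_zl)$ and $\nabla_yl$ have variance at most $\sigma^2$.
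\end{ass}
\begin{ass}\label{ass:psi}
$\cD(x,y)$ is the law of $\psi(x,y)+\xi$, where $\xi$ has a fixed law and $\psi$ is $L_0$-Lipschitz with Lipschitz Jacobian.
\end{ass}

As in \cite{gl}, the chain rule gives $\nabla_j\cL=\E[\nabla_jl+\nabla_j\psi^\top\nabla_zl]$. Conditionally on everything that precedes the samples of $G_j^t$, let $b_j^t$ be its bias as an estimator of $\nabla_j\cL$, and let $(s_j^t)^2$ be its variance. We write $\E_t$ for the expectation conditioned on the history before iteration $t$. The estimation errors are
\[
e_j^t:=\|\nabla_j\psi^t-\nabla_j\psi\|_F,\qquad \cE_j:=\frac1T\sum_{t=0}^{T-1}\E\big[(e_j^t)^2\big],
\]
where $e_j^t$ is evaluated at the point at which $G_j^t$ is computed.

We need two standard lemmas. The first is the only place where the dependence of the distribution on the decision enters.

\begin{lem}\label{lem:oracle}
Suppose that Assumptions \ref{ass:mom}--\ref{ass:psi} hold. Then, for $j\in\{x,y\}$,
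\[
\|b_j^t\|\le L_1e_j^t,\qquad s_j^t\le(1+L_0+e_j^t)\,\sigma/\sqrt M.
\]
\end{lem}
\begin{proof}
See Appendix \ref{app:1}.
\end{proof}

\begin{lem}\label{lem:ascent}
Suppose that Assumption \ref{ass:smooth} holds, $\cY$ is closed and convex, $\cL(x,\cdot)$ is $\mu$-strongly concave with $\mu\ge0$, and $\eta_y\le\frac1{2\ell}$. Let $y\in\cY$, $y^+=\proj_{\cY}(y+\eta_yG_y)$ and $\zeta:=G_y-\nabla_y\cL(x,y)$. Then, for all $v\in\cY$,
\[
\|v-y^+\|^2\le(1-\mu\eta_y)\|v-y\|^2+2\eta_y\left[\cL(x,y^+)-\cL(x,v)+\ip{\zeta}{y-v}+\eta_y\|\zeta\|^2\right].
\]
\end{lem}
\begin{proof}
See Appendix \ref{app:2}.
\end{proof}

The theorems below are vacuous unless the errors $e_j^t$ in them are square integrable, so we assume that they are. By Lemma \ref{lem:oracle} and induction, the iterates are then square integrable, and all expectations below are finite. Throughout, $g:=\nabla_x\cL(x,y)$ and $\zeta$ is as in Lemma \ref{lem:ascent}. For ASGDA we have
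\begin{equation}\label{eq:second}
\E_t\|G_x\|^2\le2\|g\|^2+2\|b_x\|^2+s_x^2,\qquad \E_t\|\zeta\|^2=\|b_y\|^2+s_y^2.
\end{equation}

\section{Convergence analysis of ASGDA}\label{sec:asgda}

\subsection{Nonconvex-strongly concave SMDD}\label{sec:sc}

\begin{ass}\label{ass:sc}
Each $\cL(x,\cdot)$ is $\mu$-strongly concave with $\mu>0$, and $\cY$ is compact and convex with diameter $D>0$.
\end{ass}

Let $\kappa:=\ell/\mu\ge1$. Danskin's theorem \cite{danskin} says that if $\cL$ is $C^1$, $\cY$ is compact and the maximizer $y^\star(x)$ is unique, then $\Phi$ is differentiable at $x$ with $\nabla\Phi(x)=\nabla_x\cL(x,y^\star(x))$. The following is the main theorem.

\begin{thm}\label{thm:sc}
Suppose that Assumptions \ref{ass:low}--\ref{ass:sc} hold, and run ASGDA with $\eta_x=\frac1{40(\kappa+1)^2\ell}$ and $\eta_y=\frac1{2(\ell+\mu)}$. Then
\begin{equation}\label{eq:main}
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla\Phi(x^t)\|^2\le{}&\frac{320(\kappa+1)^2\ell\left(\Phi(x^0)-\E\Phi(x^T)\right)+64\kappa\ell^2D^2}{T}+(25\kappa+1)(1+L_0)^2\frac{\sigma^2}M\\
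&+\left(5L_1^2+\frac{\sigma^2}M\right)\cE_x+\left(84\kappa^2L_1^2+100\kappa\frac{\sigma^2}M\right)\cE_y.
\end{aligned}
\end{equation}
\end{thm}

\begin{proof}
Put
\[
\theta:=\frac{\mu\eta_y}2=\frac1{4(\kappa+1)}\le\frac18,\qquad \rho:=\frac{\eta_x\ell^2}{\theta}\le\frac\mu{10},\qquad\text{so that}\qquad 2\rho\eta_y=4\kappa\ell\eta_x\le\theta.
\]
Let $F_t(v):=\cL(x^t,v)+\rho\|v-y^t\|^2$ and $W_t:=\max_{v\in\cY}F_t(v)$.

\emph{Step 1: add the two steps.} For every $v\in\cY$, smoothness of $\cL(\cdot,v)$ and Lemma \ref{lem:ascent} give
\begin{align*}
\cL(x^+,v)&\le\cL(x,v)-\eta_x\ip{\nabla_x\cL(x,v)}{G_x}+\tfrac\ell2\eta_x^2\|G_x\|^2,\\
\rho\|v-y^+\|^2&\le(1-2\theta)\rho\|v-y\|^2+\theta\left[\Phi(x)-\cL(x,v)\right]+4\kappa\ell\eta_x\ip{\zeta}{y-v}+2\kappa\eta_x\|\zeta\|^2.
\end{align*}
In the second line we replaced $\cL(x,y^+)$ by $\Phi(x)$, raised the coefficient of the now nonnegative bracket to $\theta$, and used $\ell\eta_y\le\frac12$. The sum of the two lines is
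\begin{equation}\label{eq:sum}
F_{t+1}(v)\le Q(v)+\eta_xN(v)+\theta\Phi(x)+\tfrac\ell2\eta_x^2\|G_x\|^2+2\kappa\eta_x\|\zeta\|^2,
\end{equation}
where
\[
Q(v):=(1-\theta)F_t(v)-\eta_x\ell^2\|v-y\|^2,\qquad N(v):=4\kappa\ell\ip{\zeta}{y-v}-\ip{\nabla_x\cL(x,v)}{G_x}.
\]

\emph{Step 2: maximize over $v$.} The function $Q$ is strongly concave with modulus at least $\frac78\mu-2\rho\ge\frac\mu2$. Let $w$ be its maximizer over $\cY$. The function $N$ is Lipschitz with constant $K:=\ell(\|G_x\|+4\kappa\|\zeta\|)$. Hence
\[
Q(v)+\eta_xN(v)-Q(w)-\eta_xN(w)\le-\tfrac\mu4\|v-w\|^2+\eta_xK\|v-w\|\le\eta_x^2K^2/\mu.
\]
Since $\kappa\ell\eta_x\le\frac1{160}$ and $\kappa^2\ell\eta_x\le\frac1{40}$, we have $\frac\ell2\eta_x\le\frac1{32}$ and
\[
\eta_xK^2/\mu\le\kappa\ell\eta_x\left(5\|G_x\|^2+20\kappa^2\|\zeta\|^2\right)\le\tfrac1{32}\|G_x\|^2+\tfrac\kappa2\|\zeta\|^2.
\]
By the definition of $W_t$, we also have $F_t(w)\le W_t$ and $\Phi(x)\le W_t-\rho\|y^\star(x)-y\|^2$. So \eqref{eq:sum} yields
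\begin{equation}\label{eq:path}
\frac{W_{t+1}-W_t}{\eta_x}\le N(w)-\ell^2\|w-y\|^2-\ell^2\|y^\star(x)-y\|^2+\frac1{16}\|G_x\|^2+\frac{5\kappa}2\|\zeta\|^2.
\end{equation}

\emph{Step 3: take expectations and telescope.} The point $w$ depends only on $(x,y)$, and $\|\nabla_x\cL(x,w)-g\|\le\ell\|w-y\|$. Therefore
\begin{align*}
\E_tN(w)&\le\ell\|w-y\|\big(4\kappa\|b_y\|+\|g+b_x\|\big)-\ip{g}{g+b_x}\\
&\le\ell^2\|w-y\|^2+8\kappa^2\|b_y\|^2+\tfrac12\|b_x\|^2-\tfrac12\|g\|^2,
\end{align*}
where we applied $ab\le\frac12(a^2+b^2)$ twice. Inserting this and \eqref{eq:second} into \eqref{eq:path} and multiplying by $8$, we get
\[
3\|g\|^2+8\ell^2\|y^\star(x)-y\|^2\le\frac8{\eta_x}\left(W_t-\E_tW_{t+1}\right)+5\|b_x\|^2+\tfrac12s_x^2+84\kappa^2\|b_y\|^2+20\kappa s_y^2.
\]
The left side is at least $\|\nabla\Phi(x)\|^2$, because $\|\nabla\Phi(x)-g\|\le\ell\|y^\star(x)-y\|$. Take expectations and average over $t<T$, using
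\[
W_0\le\Phi(x^0)+\rho D^2,\qquad W_T\ge\Phi(x^T),\qquad 8\rho/\eta_x=32(\kappa+1)\ell^2\le64\kappa\ell^2.
\]
Finally, Lemma \ref{lem:oracle} gives $\|b_j\|\le L_1e_j$ and
\[
s_x^2\le\left[2(1+L_0)^2+2e_x^2\right]\frac{\sigma^2}M,\qquad s_y^2\le\left[\tfrac54(1+L_0)^2+5e_y^2\right]\frac{\sigma^2}M,
\]
which yields \eqref{eq:main}.
\end{proof}

For comparison, the right-hand side printed in \cite[Theorem 1]{gl} is
\begin{equation}\label{eq:printed}
\begin{aligned}
&\frac{320(\kappa+1)^2\ell\left(\Phi(x^0)-\E\Phi(x^T)\right)+100\kappa\ell^2D^2}{T}+\left(101\kappa L_0^2+\frac{L_1^2}2+7\right)\frac{\sigma^2}M\\
&\qquad+\left(10L_1^2+\frac{\sigma^2}M\right)\cE_x+100\kappa\left((\kappa+1)L_1^2+\frac{\sigma^2}M\right)\cE_y.
\end{aligned}
\end{equation}
The first, third and fourth terms of \eqref{eq:main} never exceed those of \eqref{eq:printed}. For the second term,
\[
(25\kappa+1)(1+L_0)^2\le
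\begin{cases}
101\kappa L_0^2+7&\text{if }L_0\ge1,\\
101\kappa L_0^2+36\kappa&\text{for all }L_0\ge0.
\end{cases}
\]
Thus \eqref{eq:printed} holds as printed for $L_0\ge1$, and for all $L_0$ once $7$ is replaced by $36\kappa$. The derivation in \cite{gl} also produces a multiple of $\kappa$ at this place, and Subsection \ref{ex:var} shows that it cannot be avoided.

Suppose that $\E[(e_j^t)^2]=\cO(1/(t+1))$. This is the rate that \cite{gl} takes from \cite{narang} for location-scale models. Then $\cE_j=\cO(\log T/T)$, and the right side of \eqref{eq:main} is at most $\epsilon^2$ for some $M=\cO(\epsilon^{-2})$ and $T=\cO(\epsilon^{-2}\log\epsilon^{-1})$. The number of stochastic gradients is therefore $\cO(\epsilon^{-(4+\delta)})$ for every $\delta>0$.

\subsection{Nonconvex-concave SMDD}\label{sec:c}

\begin{ass}\label{ass:c}
Each $\cL(x,\cdot)$ is concave, and $\cY$ is compact and convex with diameter $D>0$.
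\end{ass}

Here stationarity is measured by the Moreau envelope $P(x):=\Phi_{1/2\ell}(x)=\min_u\{\Phi(u)+\ell\|u-x\|^2\}$. Since $\Phi+\frac\ell2\|\cdot\|^2$ is convex, the minimizer $u$ is unique and $P$ is differentiable with $\nabla P(x)=2\ell(x-u)$ \cite[Lemma 2.2]{dd}.

\begin{thm}\label{thm:c}
Suppose that Assumptions \ref{ass:low}--\ref{ass:psi} and \ref{ass:c} hold, and run ASGDA with $\eta_y=\eta:=(T+1)^{-1/4}$ and $\eta_x=\eta^3$. Then
\[
\frac1{T+1}\sum_{t=0}^T\E\|\nabla P(x^t)\|^2\le C\eta+\frac C{T+1}\sum_{t=0}^T\E\left[e_y^t+(e_x^t)^2+\eta\,(e_y^t)^2\right],
\]
where $C$ depends only on the constants in the assumptions, $\Phi(x^0)-\inf\Phi$ and $\Delta(x^0,y^0)$.
\end{thm}

\begin{proof}
The function $\Phi$ is $L$-Lipschitz and $\Phi(u)+\ell\|u-x\|^2\le\Phi(x)$, so $\|\nabla P\|\le2L$. This settles the case $\eta>\frac1{2\ell}$. Let $\eta\le\frac1{2\ell}$.

The descent step is handled as in \cite{dd,ljj}. We have
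\begin{gather*}
P(x^+)\le\Phi(u)+\ell\|u-x^+\|^2=P(x)+2\ell\eta^3\ip{G_x}{u-x}+\ell\eta^6\|G_x\|^2,\\
\ip{g}{u-x}\le\cL(u,y)-\cL(x,y)+\tfrac\ell2\|u-x\|^2\le\Delta(x,y)-\tfrac\ell2\|u-x\|^2.
\end{gather*}
Together with $\ip{b_x}{u-x}\le\frac\ell4\|u-x\|^2+\frac1\ell\|b_x\|^2$, these give
\begin{equation}\label{eq:cx}
\tfrac18\|\nabla P(x)\|^2\le\frac{P(x)-\E_tP(x^+)}{\eta^3}+2\ell\Delta(x,y)+2\|b_x\|^2+\ell\eta^3\E_t\|G_x\|^2.
\end{equation}

To bound the gap, let
\[
R_t:=\min_{v\in\cY}\left\{\Delta(x^t,v)+\eta\|v-y^t\|^2\right\}\in[0,\eta D^2],
\]
which is $\Phi-W$ with $\rho=-\eta$. Let $w$ be the minimizer, so that $\Delta(x,w)\le\eta D^2$. Each $\Delta(\cdot,v)$ is $2L$-Lipschitz. Inserting $w$ into the definition of $R_{t+1}$ and using Lemma \ref{lem:ascent} with $\mu=0$, we get
\[
R_{t+1}\le R_t+2L\eta^3\|G_x\|+2\eta^2\left[\eta D^2-\Delta(x,y^+)+\ip{\zeta}{y-w}+\eta\|\zeta\|^2\right].
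\]
Since $\Delta(x^+,y^+)\le\Delta(x,y^+)+2L\eta^3\|G_x\|$ and $\eta\le1$, it follows that
\begin{equation}\label{eq:cy}
\E_t\Delta(x^+,y^+)\le\frac{R_t-\E_tR_{t+1}}{2\eta^2}+D\|b_y\|+\eta\left(D^2+3L\,\E_t\|G_x\|+\E_t\|\zeta\|^2\right).
\end{equation}

Take expectations, average \eqref{eq:cx} over $0\le t\le T$, and bound the gaps with $t\ge1$ by \eqref{eq:cy}. As $T+1=\eta^{-4}$, the two telescoping sums and the initial gap contribute at most
\[
\eta\left(\Phi(x^0)-\inf\Phi\right)+\ell D^2\eta^3+2\ell\eta^4\Delta(x^0,y^0).
\]
By Lemma \ref{lem:oracle}, \eqref{eq:second} and $\|g\|\le L$, the remaining terms satisfy $\|b_j\|\le L_1e_j$, $\E_t\|\zeta\|^2=\cO(1+e_y^2)$ and $\E_t\|G_x\|\le1+\E_t\|G_x\|^2=\cO(1+e_x^2)$. The claim follows.
\end{proof}

This is \cite[Theorem 2]{gl}, except that the printed statement multiplies $(e_x^t)^2$ by $(T+1)^{-3/4}$. That factor appears there only when the stepsizes are substituted, and Subsection \ref{ex:bias} shows that it is incorrect. If $\E[(e_j^t)^2]=\cO(1/(t+1))$, Theorem \ref{thm:c} gives the rate $\cO(T^{-1/4})$ and the complexity $\cO(\epsilon^{-8})$.

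\section{Convergence analysis of AASGDA}\label{sec:pl}

\begin{ass}\label{ass:pl}
Each $\cL(x,\cdot)$ attains its maximum over $\cY=\R^m$, and there is $\mu>0$ such that $\|\nabla_y\cL(x,y)\|^2\ge2\mu\Delta(x,y)$ for all $(x,y)$.
\end{ass}

As usual we take $\kappa:=\ell/\mu\ge1$, which is automatic unless $\cL$ does not depend on $y$. Estimates like the following are usually derived from an error bound for the set of maximizers \cite{nouiehed,yang}. We obtain them directly from the P{\L} inequality.

\begin{lem}\label{lem:pl}
Suppose that Assumptions \ref{ass:smooth} and \ref{ass:pl} hold. Then $\Phi$ is differentiable, and for all $x,y,h$,
\[
\Phi(x+h)\le\Phi(x)+\ip{\nabla\Phi(x)}{h}+\tfrac{(\kappa+1)\ell}2\|h\|^2,\qquad \|\nabla_x\Delta(x,y)\|^2\le6\kappa\ell\,\Delta(x,y).
\]
\end{lem}
\begin{proof}
See Appendix \ref{app:3}.
\end{proof}

\begin{thm}\label{thm:pl}
Suppose that Assumptions \ref{ass:low}--\ref{ass:psi} and \ref{ass:pl} hold, and run AASGDA with $0<\eta_y\le1/\ell$ and $\eta_x=\eta_y/(176\kappa^2)$. Put $V_t:=\Phi(x^t)+\frac1{22}\Delta(x^t,y^t)$, $c_x:=\frac{15}2(\kappa+1)\ell\eta_x$ and $c_y:=48\kappa^2\ell\eta_y$. Then
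\begin{align*}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla\Phi(x^t)\|^2\le{}&\frac{4(V_0-\inf\Phi)}{\eta_xT}+(c_x+c_y)(1+L_0^2)\sigma^2\\
&+(4L_1^2+c_x\sigma^2)\,\cE_x+(16\kappa^2L_1^2+c_y\sigma^2)\,\cE_y.
\end{align*}
\end{thm}

\begin{proof}
Suppose that $U(q+h)\le U(q)+\ip ah+\frac\Lambda2\|h\|^2$ for all $h$, that $0<\eta\le1/\Lambda$, and that $G$ has mean $\bar G$ and variance $s^2$. Taking $h=-\eta G$ and using $2\ip a{\bar G}=\|a\|^2+\|\bar G\|^2-\|a-\bar G\|^2$, we get
\begin{equation}\label{eq:sgd}
\E U(q-\eta G)\le U(q)-\tfrac\eta2\|a\|^2+\tfrac\eta2\|a-\bar G\|^2+\tfrac\Lambda2\eta^2s^2.
\end{equation}

First apply \eqref{eq:sgd} to $\Delta(x^+,\cdot)$ with $G=-G_y$ and $\Lambda=\ell$, conditionally on the history up to $x^+$. By the P{\L} inequality, the conditional mean of $\Delta(x^+,y^+)$ is at most $(1-\mu\eta_y)\Delta(x^+,y)+\frac{\eta_y}2(\|b_y\|^2+\ell\eta_ys_y^2)$. With $\gamma:=\frac{1-\mu\eta_y}{22}\in[0,\frac1{22}]$ and $U:=\Phi+\gamma\Delta(\cdot,y)$, this gives
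\begin{equation}\label{eq:ply}
\E_tV_{t+1}\le\E_tU(x^+)+4\kappa^2\eta_x\,\E_t\left[\|b_y\|^2+\ell\eta_ys_y^2\right].
\end{equation}

Next let $p:=\nabla_x\Delta(x,y)$. By Lemma \ref{lem:pl},
\[
U(x)=V_t-8\kappa\ell\eta_x\Delta(x,y)\le V_t-\tfrac43\eta_x\|p\|^2,
\]
and \eqref{eq:sgd} applies to $U$ and $G_x$ with
\[
a=\nabla\Phi(x)+\gamma p,\qquad \bar G=\nabla\Phi(x)-p+b_x,\qquad \Lambda=\tfrac54(\kappa+1)\ell\ge(\kappa+1)\ell+\gamma(\kappa+2)\ell.
\]
Here $\|a\|^2\ge\frac12\|\nabla\Phi(x)\|^2-\gamma^2\|p\|^2$ and $\|a-\bar G\|^2\le2(1+\gamma)^2\|p\|^2+2\|b_x\|^2$. Since $\frac12\gamma^2+(1+\gamma)^2\le\frac43$, the terms in $\|p\|^2$ can be dropped, and
\begin{equation}\label{eq:plx}
\E_tU(x^+)\le V_t-\tfrac{\eta_x}4\|\nabla\Phi(x)\|^2+\eta_x\|b_x\|^2+\tfrac58(\kappa+1)\ell\eta_x^2s_x^2.
\end{equation}
Add \eqref{eq:ply} and \eqref{eq:plx}, take expectations and telescope with $V_T\ge\inf\Phi$. The claim follows from Lemma \ref{lem:oracle}, which gives $\|b_j\|\le L_1e_j$ and $s_j^2\le3(1+L_0^2+e_j^2)\sigma^2$.
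\end{proof}

The choice $\eta_y=\min\{11\kappa^2/\sqrt T,1/\ell\}$ gives the stepsizes of \cite[Theorem 3]{gl}. Each term above is then at most its counterpart there, provided that the printed coefficient $30976\kappa^2$ is read as $30976\kappa^4$. The latter is the coefficient in the proof in \cite{gl} until its last display, and Subsection \ref{ex:var} rules out the former. If $\E[(e_j^t)^2]=\cO(1/(t+1))$, the choice $\eta_y=\min\{1/\sqrt T,1/\ell\}$ gives the rate $\cO(\kappa^2/\sqrt T)$ and the complexity $\cO(\kappa^4\epsilon^{-4})$.

\section{Examples}\label{sec:ex}

In this section, we show that the three printed bounds do need correction. None of the proofs above depends on these examples. We take $n=m=d=M=1$ and $\psi\equiv0$, so that $L_0=0$.

\subsection{The variance terms in Theorems \ref{thm:sc} and \ref{thm:pl}}\label{ex:var}

Fix a smooth compactly supported function $\chi$ with $\chi(s)=s$ on $[-2,2]$ and $|\chi'|\le1$. Fix a smooth convex function $\omega$ that vanishes on $[-1,1]$, such that $\omega''$ is bounded and $\omega''\ge\|\chi\|_\infty\|\chi''\|_\infty$ outside $[-2,2]$. For $\mu\in(0,1]$, let
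\[
l(x,y,z)=(\chi(x)+z)\chi(y)-\tfrac\mu2y^2-\omega(y),
\]
where $z=\pm\sigma$ with equal probabilities, and let $\psi^t\equiv0$. Then $\partial_y^2\cL\le-\mu$ and $\Phi\ge0=\Phi(0)$. Assumptions \ref{ass:low}--\ref{ass:psi} hold with constants $\ell\ge1$, $L$ and $L_1$ that do not depend on $\mu$ or $\sigma$. Assumption \ref{ass:sc} holds for $\cY=[-1,1]$, and Assumption \ref{ass:pl} holds for $\cY=\R$.

Start at the origin. In the region $|x|<\mu$, $|y|<1$ we have $\Phi'(x)=x/\mu$, and both algorithms are linear. Eliminating $y^t=(x^t-x^{t+1})/\eta_x$ gives
\[
x^{t+2}=ax^{t+1}-qx^t-\eta_x\eta_yz^t,\qquad a=1+q-\eta_x\eta_y,
\]
where $q=1-\mu\eta_y+\eta_x\eta_y$ for ASGDA and $q=1-\mu\eta_y$ for AASGDA. With the stepsizes of \cite{gl} we have $0\le q<1$ and $0<a<1+q$, so the recursion is stable. If $\sigma$ is small enough, depending on $\mu$ and the stepsizes, the iterates therefore never leave the region. By the variance formula for a second-order autoregression \cite[Section 3.4]{hamilton},
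\begin{equation}\label{eq:floor}
\lim_{t\to\infty}\E|\Phi'(x^t)|^2=\frac{(1+q)\,\eta_x^2\eta_y^2\sigma^2}{\mu^2(1-q)(1+q-a)(1+q+a)}\ge\frac{\eta_x\sigma^2}{2\mu^3}.
\end{equation}

For ASGDA, the right side of \eqref{eq:floor} is at least $\kappa\sigma^2/(320\ell^4)$. The upper limit of \eqref{eq:printed} as $T\to\infty$ is at most $(L_1^2/2+7)\sigma^2$. So \eqref{eq:printed} fails for small $\mu$, and the order $\kappa\sigma^2$ in \eqref{eq:main} is sharp.

For AASGDA, fix $\mu$ and let $T$ be large, so that $\eta_x=1/(16\sqrt T)$ and $\eta_y=11\kappa^2/\sqrt T$. The iteration matrix of $(x^t,y^t)$ is $B=I+T^{-1/2}A+\cO(1/T)$, where the fixed $2\times2$ matrix $A$ has negative trace and positive determinant. Hence $\|B^k\|=\cO(e^{-ck/\sqrt T})$ for some $c>0$. Each step adds noise of variance $\cO(\sigma^2/T)$, so $\E|\Phi'(x^t)|^2$ is within $\cO(\sigma^2T^{-1/2}e^{-2ct/\sqrt T})$ of its limit. By \eqref{eq:floor},
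\[
\frac1T\sum_{t=0}^{T-1}\E|\Phi'(x^t)|^2\ge\frac{\kappa^3\sigma^2}{32\ell^3\sqrt T}-\cO\!\left(\frac{\sigma^2}T\right).
\]
On this example, the bound printed in \cite[Theorem 3]{gl} is at most $2000\kappa^2\ell\sigma^2/\sqrt T$. It therefore fails for small $\mu$ and large $T$.

\subsection{The bias term in Theorem \ref{thm:c}}\label{ex:bias}

Let $l(x,y,z)=\sqrt{1+x^2}+z$, $\xi=0$, $\cY=[-1,1]$ and $\psi^t(x,y)=x/2$ for all $t$. Then $e_x^t=\frac12$ and $e_y^t=0$. The direction $G_x=x/\sqrt{1+x^2}+\frac12$ vanishes at $x^0=-1/\sqrt3$, so ASGDA stays at this point, where $\nabla P\ne0$. The bound printed in \cite[Theorem 2]{gl} nevertheless tends to zero as $T\to\infty$.

\appendix
\section*{Appendix}

\section{Proof of Lemmas in Section \ref{sec:prelim}}

\subsection{Proof of Lemma \ref{lem:oracle}}\label{app:1}
\begin{proof}
By \eqref{eq:G}, $b_j^t=(\nabla_j\psi^t-\nabla_j\psi)^\top\E\nabla_zl$, whose norm is at most $L_1e_j^t$. The operator norm of $\nabla_j\psi^t$ is at most $L_0+e_j^t$. By Assumption \ref{ass:var} and the triangle inequality in $L^2$, each summand of \eqref{eq:G} has standard deviation at most $\sigma+(L_0+e_j^t)\sigma$. Averaging $M$ independent summands divides the variance by $M$.
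\end{proof}

\subsection{Proof of Lemma \ref{lem:ascent}}\label{app:2}
\begin{proof}
The projection satisfies $\ip{y+\eta_yG_y-y^+}{v-y^+}\le0$, that is,
\[
\|v-y^+\|^2\le\|v-y\|^2-\|y^+-y\|^2+2\eta_y\ip{G_y}{y^+-v}.
\]
The last inner product is the sum of the three left sides below. Smoothness, strong concavity and Young's inequality give, in turn,
\begin{align*}
\ip{\nabla_y\cL(x,y)}{y^+-y}&\le\cL(x,y^+)-\cL(x,y)+\tfrac\ell2\|y^+-y\|^2,\\
\ip{\nabla_y\cL(x,y)}{y-v}&\le\cL(x,y)-\cL(x,v)-\tfrac\mu2\|v-y\|^2,\\
\ip{\zeta}{y^+-v}&\le\ip{\zeta}{y-v}+\eta_y\|\zeta\|^2+\tfrac1{4\eta_y}\|y^+-y\|^2.
\end{align*}
After substitution, $\|y^+-y\|^2$ has the coefficient $\ell\eta_y-\frac12\le0$ and can be dropped.
\end{proof}

\section{Proof of Lemma \ref{lem:pl} in Section \ref{sec:pl}}\label{app:3}
\begin{proof}
Let $y^\star$ maximize $\cL(x,\cdot)$, so that $\nabla_y\cL(x,y^\star)=0$. The P{\L} inequality at $(x+h,y^\star)$ gives
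\[
0\le\Phi(x+h)-\cL(x+h,y^\star)\le\tfrac1{2\mu}\|\nabla_y\cL(x+h,y^\star)\|^2\le\tfrac{\kappa\ell}2\|h\|^2.
\]
Hence $\Phi$ is differentiable at $x$ with gradient $\nabla_x\cL(x,y^\star)$, and the first inequality follows from smoothness of $\cL(\cdot,y^\star)$. Together with smoothness of $\cL(\cdot,y)$ and $\kappa+2\le3\kappa$, it gives
\[
0\le\Delta(x+h,y)\le\Delta(x,y)+\ip{\nabla_x\Delta(x,y)}{h}+\tfrac{3\kappa\ell}2\|h\|^2.
\]
Minimizing the right side over $h$ proves the second inequality.
\end{proof}

\end{document}
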